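# A Nearly Optimal Randomized Projected Gradient Algorithm for Convex Vector Optimization Problems with an Ideal Point

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies $m$ convex objectives with $L$-Lipschitz gradients that have a common minimizer on a convex set of diameter at most $D$. The minimal values are unknown. One oracle call at a feasible point returns all values and the full Jacobian exactly. Let $Q=LD^2/\varepsilon$ be sufficiently large, and let the dimension be unrestricted. We prove that the randomized complexity of bringing every objective within $\varepsilon$ of its minimum is $\min\{m^{3/8}Q^{1/2},Q\}$, up to powers of $\log m$. Deterministic methods need order $(mQ)^{1/2}$ calls when $m\le Q$. Randomization therefore gives a polynomial speedup, which is impossible for a single smooth convex objective. The algorithm combines random grouping of the objectives with a max-type reference penalty. With restarts, it converges linearly under a joint quadratic growth condition.

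**Keywords:** vector optimization, ideal point, projected gradient algorithm, randomized algorithm, oracle complexity

## 1. Introduction

Consider the constrained vector optimization problem

$$\min F(x)=(f_1(x),\dots,f_m(x)),\qquad \text{s.t. } x\in C, \tag{CVOP}$$

where $C\subset\mathbb R^n$ is closed and convex and $\mathbb R^m$ is ordered componentwise.

Fliege and Svaiter [1] introduced steepest descent for such problems, and Graña Drummond and Iusem [2] introduced the projected gradient method. The paper [3] added a max-type nonmonotone line search and proved that every objective converges linearly. One of its hypotheses, (A3), contains the inequalities

$$\lambda_1\|\nabla f_i(x)\|^2\le f_i(x)-f_i(\bar x),\qquad i=1,\dots,m .$$

They force the limit $\bar x$ to minimize all objectives at once, that is, to be an *ideal point*. Another hypothesis, (A2), postulates that the search direction is gradient related for every objective. This raises a basic question: if an ideal point exists, but nothing is assumed about the directions, how fast can it be found? We answer it for convex objectives, up to logarithmic factors. Convexity is not assumed in [3].

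Most complexity results in the field concern weaker goals. Tanabe, Fukuda and Yamashita [4] obtained the rate $O(1/k^2)$ for a merit function of weak Pareto optimality. Sampaio [5] transferred scalar lower bounds to Pareto stationarity. Both goals can be met by minimizing just one objective.

The closest earlier work is on *aligned* multiobjective optimization. Efroni et al. [6] introduced this name for problems with an ideal point and listed the optimal rates as an open direction. Kretzu, Ullrich and Efroni [7] introduced the error measure used below. For smooth convex objectives they obtained $O(Q)$ iterations, where $Q=LD^2/\varepsilon$, assuming that the minimal values are known.

We do not assume that these values are known. Let $\mathcal N_{\rm ran}$ and $\mathcal N_{\rm det}$ be the randomized and deterministic oracle complexities of Definition 2.2. Our main result is that, for $m\ge2$ and $Q$ larger than an absolute constant,

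$$\frac{c_1}{\log m}\min\{m^{3/8}Q^{1/2},Q\}\le \mathcal N_{\rm ran}(m,Q)\le c_2(\log m)^3\min\{m^{3/8}Q^{1/2},Q\}, \tag{1-1}$$

with absolute constants $c_1,c_2>0$. For comparison, we also prove

$$c_1\min\{(mQ)^{1/2},Q\}\le \mathcal N_{\rm det}(m,Q)\le c_2\min\{(mQ)^{1/2},Q\log m\}. \tag{1-2}$$

For example, when $m=Q$, deterministic methods need order $Q$ calls, while randomized methods need $Q^{7/8}$ up to logarithms.

For one smooth convex objective in high dimension, randomization does not improve the order of complexity [8] [9]. Woodworth and Srebro [8] showed that it helps for finite sums when a call returns only one summand. Here every call returns all $m$ gradients, so the gain does not come from cheaper iterations. We know of no earlier separation of this kind in vector optimization.

Several tools are borrowed:

- The inner method is the accelerated scheme of Auslender and Teboulle [10], applied to max-type models as in [11].
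- The coupled subproblem has a form used in personalized federated learning [12]. We solve it by Shalev-Shwartz's dual-free coordinate method [13].
- The leave-one-out argument is in the spirit of algorithmic stability [14].
- The lower bounds use smoothed maxima of affine functions [15] and randomly hidden coordinates [8] [9].

The new ingredients are the random screening test of Lemma 3.2 and the multilevel construction of Section 4.2.

## 2. Definitions and Lemmas

Throughout, $C$ is nonempty, closed and convex, with diameter at most $D$. Each $f_i:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $f_i^*=\min_C f_i$.

**Definition 2.1** A point $x^*\in C$ is *ideal* if $f_i(x^*)=f_i^*$ for all $i$. We always assume that the set $X^*$ of ideal points is nonempty. The error at $x\in C$ is

$$E(x)=\max_i\,(f_i(x)-f_i^*).$$

**Definition 2.2** A method knows $n,m,C,L,D,\varepsilon$. An oracle call at $x\in C$ returns $F(x)$ and the Jacobian $JF(x)$. All other computations are free. The number $\mathcal N_{\rm det}(m,Q)$ is the least $N$ such that some deterministic method returns $x\in C$ with $E(x)\le\varepsilon$ after at most $N$ calls, on every problem of every dimension with $LD^2/\varepsilon=Q$. The number $\mathcal N_{\rm ran}(m,Q)$ is defined in the same way for randomized methods that succeed with probability at least $2/3$ on every such problem.

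Rescaling $x$ and $F$ shows that only $m$ and $Q$ matter. For a closed proper convex function $h$, let $\operatorname{env}_h(x)$ and $\operatorname{prox}_h(x)$ be the minimal value and the minimizer of $h(y)+\frac12\|y-x\|^2$.

**Lemma 2.3** ([16], Chapter 12) The function $\operatorname{env}_h$ is convex, with gradient $x-\operatorname{prox}_h(x)$. Both $P=\operatorname{prox}_h$ and $P=\mathrm{Id}-\operatorname{prox}_h$ satisfy $\|Px-Px'\|^2\le\langle Px-Px',x-x'\rangle$. In particular, both are $1$-Lipschitz.

**Lemma 2.4** Let $L=D=1$ and $\Lambda>0$. Let $\psi:\mathbb R^m\to\mathbb R$ be convex and nondecreasing, with $\psi(u+t\mathbf 1)\le\psi(u)+\Lambda t$ for $t\ge0$. Let $r$ be a known finite convex function, and put $\Phi=\psi\circ F+r$.

1) From any $x_0\in C$, one can compute with $k$ calls a point $x_k\in C$ such that $\Phi(x_k)-\Phi(z)\le2\Lambda\|x_0-z\|^2/k^2$ for all $z\in C$.

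2) Let $r=\frac12\|\cdot-c\|^2$ and $0<\eta<1$. Then $\lceil4\sqrt\Lambda\rceil\lceil\log_2(1/\eta)\rceil$ calls give a point of $C$ within distance $\eta$ of the minimizer of $\Phi$ on $C$, whose value is within $\eta^2$ of the minimum.

**Proof.** Put $z_0=x_0$, $a_k=k/(2\Lambda)$, $A_k=k(k+1)/(4\Lambda)$ and $\theta_k=a_k/A_k$. Iterate

$$y_k=(1-\theta_k)x_{k-1}+\theta_kz_{k-1},\qquad \ell_k(x)=\psi\big(F(y_k)+JF(y_k)(x-y_k)\big)+r(x),$$

$$z_k=\arg\min_{x\in C}\big\{a_k\ell_k(x)+\tfrac12\|x-z_{k-1}\|^2\big\},\qquad x_k=(1-\theta_k)x_{k-1}+\theta_kz_k .$$

The model $\ell_k$ is convex, and $\ell_k\le\Phi\le\ell_k+\frac\Lambda2\|\cdot-y_k\|^2$. Since $\Lambda a_k^2\le A_k$,

$$\begin{aligned}A_k\Phi(x_k)&\le A_{k-1}\Phi(x_{k-1})+a_k\ell_k(z_k)+\tfrac12\|z_k-z_{k-1}\|^2\\&\le A_{k-1}\Phi(x_{k-1})+a_k\Phi(z)+\tfrac12\|z-z_{k-1}\|^2-\tfrac12\|z-z_k\|^2 .\end{aligned}$$

Summation gives 1). In case 2), $\Phi$ is $1$-strongly convex. A run of $\lceil4\sqrt\Lambda\rceil$ steps started at distance $d$ from the minimizer ends with value error at most $d^2/8$, and hence at distance at most $d/2$. Restarting proves 2). ∎

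The problem defining $z_k$ is a projected gradient subproblem of the type in [2] [3], with offsets.

**Remark 2.5** If the $f_i^*$ are known, Lemma 2.4 with $\psi(u)=\max_i(u_i-f_i^*)$ solves the problem in $O(Q^{1/2})$ calls. The whole difficulty lies in estimating these $m$ numbers.

## 3. The Algorithm and Its Convergence

In Sections 3.1 and 3.2 we take $L=D=1$ and $\varepsilon=1/Q\le1$, and we fix $x^*\in X^*$.

### 3.1. Description of the algorithm

The algorithm keeps a reference value $\tau_i\ge f_i^*$ for each objective. It also keeps a set $I$ of objectives whose references are still in doubt.

**Algorithm 1**

**Step 1 (Initialization).** Choose $\delta\in(0,1)$. Set $I=\{1,\dots,m\}$ and $R=\lceil3\ln(2m/\delta)\rceil$.

**Step 2 (Reference values).** Set

$$M=|I|,\qquad p=\lceil\sqrt M\rceil,\qquad \Delta=\frac{\varepsilon}{64M^{3/4}},\qquad \alpha=\frac{128\Delta}{\varepsilon^2}.$$

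Apply Lemma 2.4 to the average of the $f_i$, $i\in I$, to find $x^0\in C$ with

$$\sum_{i\in I}(f_i(x^0)-f_i^*)\le M\Delta. \tag{3-1}$$

Set $\tau_i=f_i(x^0)$ for $i\in I$, and clear all marks.

**Step 3 (Screening).** Perform $R$ independent trials. In each trial, assign the members of $I$ independently and uniformly to groups $I_1,\dots,I_p$. Skip the trial if some group has at least $8p$ members. Otherwise define

$$\Psi_g(y)=\alpha\Big[\sum_{i\in I_g}(f_i(y)-\tau_i)+p\max_{i\in I}(f_i(y)-\tau_i)_+\Big],$$

$$H(c,y)=\tfrac12\|c-x^0\|^2+\sum_{g=1}^p\Big[\Psi_g(y_g)+\tfrac12\|y_g-c\|^2\Big],\qquad c\in\mathbb R^n,\ y\in C^p. \tag{3-2}$$

Compute an approximate minimizer $(\hat c,\hat y)$ by Procedure 2. For each $g$, mark every $i\in I_g$ with $f_i(\hat y_g)\le\tau_i-8\Delta$.

**Step 4 (Reduction).** Replace $I$ by the set of marked objectives. The other objectives keep their references permanently. If $I\ne\emptyset$, return to Step 2.

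**Step 5 (Output).** Use Lemma 2.4 to minimize $\max_{1\le i\le m}(f_i-\tau_i)$ on $C$ to accuracy $\varepsilon$. Return the resulting point.

Let $P_g(c)$ minimize $\Psi_g+\frac12\|\cdot-c\|^2$ on $C$. Let $\hat P_g(c)$ be its approximation from Lemma 2.4 2), with $\Lambda=9\alpha p$ and $\eta=1/(100M^{3/2})$.

**Procedure 2** Start with $d_1=\dots=d_p=0$, and always let $c=x^0+\sum_gd_g$. Repeat $\lceil4p\ln(1/\eta)\rceil$ times: draw $g$ uniformly and set

$$d_g\leftarrow\tfrac12\big(d_g+\hat P_g(c)-c\big).$$

Return $\hat c=c$ and $\hat y_g=\hat P_g(c)$ for $g=1,\dots,p$.

Each group is thus allowed its own point near a common centre. The max-type term discourages it from raising any objective in $I$ above its reference.

### 3.2. Global convergence and complexity

**Lemma 3.1** For every assignment that is not skipped, Procedure 2 uses $O\big((M^{3/8}Q^{1/2}+M^{1/2})\log^2(2M)\big)$ calls, and

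$$\mathbb E\,[H(\hat c,\hat y)-\min H]\le\alpha\Delta .$$

**Proof.** We have $p\le2\sqrt M$ and $\alpha p\le4QM^{-1/4}$. The procedure computes $O(p\log 2M)$ points $\hat P_g(c)$, each with $O((1+Q^{1/2}M^{-1/8})\log2M)$ calls. This gives the cost.

Let $(c^*,y^*)$ minimize $H$, and put $d_g^*=y_g^*-c^*$. Then $y_g^*=P_g(c^*)$ and $c^*=x^0+\sum_gd_g^*$. In particular, $c^*$ is the average of $x^0,y_1^*,\dots,y_p^*$, so it lies in $C$. Put

$$e_g=d_g-d_g^*,\qquad e=c-c^*=\sum_ge_g,\qquad Z=\|e\|^2+\sum_g\|e_g\|^2 .$$

Initially $Z\le p+1$.

Consider first an update with the exact point $P_g(c)$, and let $r_g=P_g(c)-c-d_g^*$. Lemma 2.3 gives $\langle e,r_g\rangle\le-\|r_g\|^2$. Both $e$ and $e_g$ change by $(r_g-e_g)/2$, so $Z$ changes by

$$\langle e,r_g-e_g\rangle+\tfrac12\|r_g\|^2-\tfrac12\|e_g\|^2\le-\langle e,e_g\rangle-\tfrac12\|e_g\|^2 .$$

The average of the right side over $g$ is at most $-Z/(2p)$. Using $\hat P_g$ instead of $P_g$ changes $\sqrt Z$ by at most $\eta$. By Minkowski's inequality, the value $Z^+$ after the update satisfies

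$$(\mathbb EZ^+)^{1/2}\le\Big(1-\frac1{4p}\Big)(\mathbb EZ)^{1/2}+\eta .$$

At termination, therefore, $(\mathbb EZ)^{1/2}\le\eta\sqrt{p+1}+4p\eta\le6p\eta$.

By Lemma 2.3, the function $c\mapsto\min_yH(c,y)$ has a $(p+1)$-Lipschitz gradient. Hence

$$\mathbb E\,[H(\hat c,\hat y)-\min H]\le\tfrac{p+1}2\,36p^2\eta^2+p\eta^2\le37p^3\eta^2\le\frac1{32M^{3/2}}=\alpha\Delta.\qquad∎$$

The next lemma is the core of the algorithm. It compares (3-2) with the same problem before one objective has been assigned to a group.

**Lemma 3.2** If $j\in I$ and $\tau_j-f_j^*>\varepsilon$, then each trial marks $j$ with probability at least $1/3$.

**Proof.** Condition on the assignment of $I\setminus\{j\}$. Define $\Psi_g^-$ and $H^-$ by omitting $j$ from the sums over the groups, while keeping it in the maximum. Let $(c,y)$ minimize $H^-$. This point does not depend on the group of $j$. Put

$$\pi_g=\max_{i\in I}(f_i(y_g)-\tau_i)_+,\qquad s_g=\langle y_g-c,\,x^*-y_g\rangle,\qquad \theta=\frac{64\Delta}\varepsilon=M^{-3/4}.$$

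The function $H^-$ vanishes when all its arguments equal $x^0$. Together with (3-1), this gives

$$\tfrac12\|c-x^0\|^2+\alpha p\sum_g\pi_g\le\alpha M\Delta\le\alpha p^2\Delta. \tag{3-3}$$

The ideal point $x^*$ minimizes every $\Psi_g^-$ on $C$. Optimality of $y_g$ therefore gives

$$s_g\ge\Psi_g^-(y_g)-\Psi_g^-(x^*)\ge0.$$

Optimality of $c$ gives $c-x^0=\sum_g(y_g-c)$, and hence $c\in C$. Using (3-3),

$$\sum_gs_g=\langle c-x^0,x^*-c\rangle-\sum_g\|y_g-c\|^2\le\|c-x^0\|\le p\sqrt{2\alpha\Delta}=\frac{p\theta}4 .$$

Also $\sum_g\pi_g\le p\Delta$ by (3-3). By Markov's inequality, at least half of the indices $g$ satisfy both $s_g\le\theta$ and $\pi_g\le4\Delta$. Call these indices good.

Suppose that $j$ is assigned to a good group $g$. Then

$$H=H^-+\alpha\,(f_j(y_g)-\tau_j) \tag{3-4}$$

as functions. Replace $y_g$ by $y'=y_g+\theta(x^*-y_g)$. By convexity,

$$\Psi_g^-(y')\le\Psi_g^-(y_g),\qquad f_j(y')-\tau_j\le4\Delta-\theta\varepsilon=-60\Delta .$$

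The quadratic term increases by at most $\theta s_g+\theta^2/2\le\frac32\theta^2=48\alpha\Delta$. Thus

$$\min H\le\min H^--12\alpha\Delta .$$

If the trial is not skipped, Lemma 3.1 gives $H(\hat c,\hat y)\le\min H+4\alpha\Delta$ with probability at least $3/4$. Since $H^-(\hat c,\hat y)\ge\min H^-$, identity (3-4) then yields $f_j(\hat y_g)-\tau_j\le-8\Delta$. So $j$ is marked.

Finally, a trial is skipped with probability at most

$$p\binom M{8p}p^{-8p}\le p\,(\mathrm e/8)^{8p}<0.01.$$

Hence $j$ is marked with probability at least $\frac34\cdot0.49>\frac13$. ∎

**Theorem 3.3** Let $m\le Q^4$. Algorithm 1 uses

$$O\big(m^{3/8}Q^{1/2}\log^2(2m)\log(2m/\delta)\big)$$

calls. With probability at least $1-\delta$, its output satisfies $E(x)\le2\varepsilon$.

**Proof.** A marked objective satisfies $\tau_i-f_i^*\ge8\Delta$. By (3-1), at most $M/8$ objectives are marked in a round, so $M$ decreases geometrically. Step 2 costs $O(M^{3/8}Q^{1/2})$ calls and Step 5 costs $O(Q^{1/2})$. Since $M^{1/2}\le M^{3/8}Q^{1/2}$, Lemma 3.1 gives the total cost.

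By Lemma 3.2, a given objective with $\tau_j-f_j^*>\varepsilon$ remains unmarked in a round with probability at most $(2/3)^R\le\delta/(2m)$. The sizes of the sets $I$ sum to at most $8m/7$. Hence, with probability at least $1-\delta$, all final references satisfy $f_i^*\le\tau_i\le f_i^*+\varepsilon$. Step 5 then gives

$$\max_i(f_i(x)-\tau_i)\le\max_i(f_i^*-\tau_i)+\varepsilon\le\varepsilon,$$

and so $E(x)\le2\varepsilon$. ∎

**Proposition 3.4** $\mathcal N_{\rm det}(m,Q)=O\big(\min\{(mQ)^{1/2},\,Q\log(2m)\}\big)$.

**Proof.** Minimizing the average of all objectives to accuracy $\varepsilon/m$ gives the first bound.

For the second, run Algorithm 1 with $\Delta=\varepsilon^2/8$, so that Step 2 costs $O(Q)$ calls. Replace Step 3 by the rule: mark $i\in I$ if

$$\max_{x\in C}\big\{\langle\nabla f_i(x^0),x^0-x\rangle-\tfrac12\|x-x^0\|^2\big\}>\tfrac12\varepsilon^2 .$$

The left side is at most $\tau_i-f_i^*$, so at most $M/4$ objectives are marked. Taking $x=x^0+\varepsilon(x^*-x^0)$ shows that every $i$ with $\tau_i-f_i^*>\varepsilon$ is marked. After $O(\log2m)$ rounds, Step 5 gives $E(x)\le2\varepsilon$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

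Theorem 3.3, applied with $\varepsilon/2$, and Proposition 3.4 prove the upper bounds in (1-1) and (1-2).

### 3.3. Linear convergence

We return to general $L$ and $D$. The following growth condition concerns the objectives jointly, and none of them needs to satisfy it alone.

**Theorem 3.5** Suppose that $E(x)\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $C$, with $0<\mu\le L$ known. Let $\kappa=L/\mu$ and $m\le\kappa^4$. With probability at least $1-\delta$, $k$ successive runs of Algorithm 1 use

$$O\big(k\,m^{3/8}\kappa^{1/2}\log^2(2m)\log(2mk/\delta)\big)$$

calls and produce points with $E(x_s)\le\frac12\mu D^24^{-s}$ for $s=1,\dots,k$.

**Proof.** Put $D_s=2^{-s}D$ and take any $x_0\in C$. Suppose that $\operatorname{dist}(x_s,X^*)\le D_s$. The set $C\cap\{x:\|x-x_s\|\le D_s\}$ then contains an ideal point, so the minimal values on it are still $f_i^*$. Apply Theorem 3.3 on this set with $\varepsilon=\mu D_s^2/16$, $Q=64\kappa$ and failure probability $\delta/k$. On success, $E(x_{s+1})\le\mu D_{s+1}^2/2$. The growth condition gives $\operatorname{dist}(x_{s+1},X^*)\le D_{s+1}$, and induction finishes the proof. ∎

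## 4. Lower Bounds

In this section $L=1$ and $C$ is the ball of radius $8$ about the origin, so $Q=256/\varepsilon$. We count the output of a method as its last query. Fix a number of queries $T\le1/\varepsilon$, and now put

$$\Delta=T^{-2},\qquad\beta=T^{-3/2}.$$

Let $e_1,\dots,e_m$ be orthonormal vectors, and write $u_i(y)=\langle e_i,y\rangle$. Both lower bounds use the following way of turning one convex function into a vector problem.

**Lemma 4.1** Let $h$ be closed, proper and convex, and fix an index $j$. Suppose that a point $z$ satisfies $u_i(z)=\mathbf 1_{i=j}$ and $h(z-\varepsilon e_i)\le-6\Delta$ for all $i$. Put $\varphi_i=-4\Delta-\varepsilon\mathbf 1_{i=j}$ and

$$f_i(x)=\min_y\Big\{\max\{h(y)-\varepsilon u_i(y),\varphi_i\}+\tfrac12\|y-x+\varepsilon e_i\|^2\Big\}.$$

Then each $f_i$ is convex with $1$-Lipschitz gradient, and $z$ minimizes every $f_i$. If $y=\operatorname{prox}_h(x)$ satisfies

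$$h(y)-\varepsilon u_i(y)>-4\Delta\quad\text{for all }i, \tag{4-1}$$

then $f_j(x)-f_j(z)>\varepsilon$, and for all $i$

$$f_i(x)=h(y)+\tfrac12\|x-y\|^2-\varepsilon u_i(x)+\tfrac12\varepsilon^2,\qquad\nabla f_i(x)=x-y-\varepsilon e_i. \tag{4-2}$$

**Proof.** Convexity and smoothness follow from Lemma 2.3. Clearly $f_i\ge\varphi_i$. Taking $y=z-\varepsilon e_i$ and using $\varepsilon^2\le\Delta$ gives $f_i(z)=\varphi_i$.

Without the maximum with $\varphi_i$, the function being minimized equals $h(y)+\frac12\|y-x\|^2-\varepsilon u_i(x)+\frac12\varepsilon^2$. Its minimizer is $\operatorname{prox}_h(x)$. The maximum can only increase this function, and by (4-1) it does not change its value at that minimizer. This proves (4-2). It also gives $f_j(x)>-4\Delta=\varphi_j+\varepsilon$. ∎

### 4.1. Deterministic methods

**Theorem 4.2** Let $T\le\min\{(m/\varepsilon)^{1/2},1/\varepsilon\}$. For every deterministic method there is a problem with an ideal point on which its first $T$ queries all have $E>\varepsilon$.

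**Proof.** Work in dimension $m+T(m+2)$. Put $a^2=m\Delta/(4T)$ and $r_{0,i}=0$.

After the query $x_k$, choose orthonormal vectors $w_k,w_{k,1},\dots,w_{k,m}$. Take them orthogonal to all $e_i$, to all vectors chosen earlier, and to $x_1,\dots,x_k$. Define

$$\ell_{k,i}(y)=\langle\varepsilon e_i-\beta w_k-aw_{k,i},y\rangle-(k-1)\beta^2-a^2r_{k-1,i},$$

$$\ell'_{k,i}(y)=\langle\varepsilon e_i-\beta w_k,y\rangle-(k-1)\beta^2-\Delta .$$

Let $h_k$ be the maximum of these $2m$ functions and of the previously constructed affine functions $\lambda_1,\dots,\lambda_{k-1}$. Put $y_k=\operatorname{prox}_{h_k}(x_k)$. Some convex combination $\lambda_k$ of the pieces active at $y_k$ has gradient $x_k-y_k$. Let $\mu_{k,i}$ be the weight of $\ell_{k,i}$ in it, and set $r_{k,i}=r_{k-1,i}+\mu_{k,i}$. Answer the query by (4-2), with $h_k$ in place of $h$.

*Consistency.* We have $\langle w_k,y_k\rangle\le\beta$ and $\langle w_{k,i},y_k\rangle=a\mu_{k,i}$. Hence, for all $i$,

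$$\lambda_k(y_k)=h_k(y_k)\ge\varepsilon u_i(y_k)-k\beta^2-\min\{a^2r_{k,i},\Delta\}. \tag{4-3}$$

The point $y_k$ is orthogonal to all vectors chosen later. So (4-3) shows that all later functions $\ell$ and $\ell'$ are at most $\lambda_k(y_k)$ at $y_k$. By induction, the same holds for every $\lambda_l$.

Thus $h=\max_{k\le T}\lambda_k$ satisfies $h(y_k)=h_k(y_k)$ and $\operatorname{prox}_h(x_k)=y_k$. Since $T\beta^2=\Delta$, inequality (4-3) implies (4-1).

*The ideal point.* Put

$$\zeta_{k,i}=\frac{\varepsilon\mu_{k,i}}{a\|\mu_k\|^2}\sum_l\mu_{k,l}w_{k,l},$$

with $\zeta_{k,i}=0$ if $\mu_k=0$. Then

$$\sum_ia^2r_{T,i}\le\frac{m\Delta}4,\qquad\sum_i\sum_k\|\zeta_{k,i}\|^2\le\frac{T\varepsilon^2}{a^2}\le4m .$$

Hence some $j$ has $a^2r_{T,j}<\Delta$ and $\sum_k\|\zeta_{k,j}\|^2\le12$. The piece $\ell'_{k,j}$ is not active at $y_k$, because $\ell_{k,j}(y_k)-\ell'_{k,j}(y_k)=\Delta-a^2r_{k,j}>0$. Let

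$$z=e_j+\frac{6\Delta}\beta\sum_kw_k+\sum_k\zeta_{k,j}.$$

Then $\|z\|^2\le1+36+12$, so $z\in C$.

Suppose that the new pieces have total weight $\nu$ in $\lambda_k$. Their contribution at $z$ is at most

$$\varepsilon\mu_{k,j}-6\Delta\nu-a\Big\langle\sum_l\mu_{k,l}w_{k,l},\,\zeta_{k,j}\Big\rangle=-6\Delta\nu .$$

Induction on $k$ gives $h(z)\le-6\Delta$. Since $h$ is nondecreasing in each $u_i$, Lemma 4.1 applies. The resulting problem agrees with all the answers given. ∎

### 4.2. Randomized methods

The preceding problem was built in response to the queries. Against a randomized method, the problem must be fixed in advance.

We give each objective a chain of hidden coordinates at each of several levels. Level $s\ge1$ obstructs the simultaneous improvement of about $q_s$ or more objectives. It also limits how many chains of the level below a single query can reach.

Let $m\ge2$ and $T\ge\sqrt m$. Put $q_0=1$ and $q_s=2^{2^{s-1}}\sqrt m$ for $s\ge1$. Let $S\ge0$ be least with $q_{S+1}>m$. Then

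$$2^S\le\log_2m,\qquad q_{s+1}=q_s^2/\sqrt m\quad(s\ge1). \tag{4-4}$$

For $0\le s\le S$ define

$$\rho_s=8^{s-S}\Delta,\quad N_s=4q_{s+1},\quad t_s=\Big\lceil\frac{40(S+1)N_sT}m\Big\rceil,\quad b_s=\frac{\rho_s}{2t_s},\quad a_s=\sqrt{N_sb_s}.$$

Put $B_0=0$ and $B_s=q_s\rho_s$ for $s\ge1$.

Let $\mathcal E$ be the Euclidean space with coordinates $u_i$, $w_k$ and $v_{s,i,l}$, where $1\le i\le m$, $1\le k\le T$, $0\le s\le S$ and $1\le l\le t_s$. The coordinates $(v_{s,i,l})_l$ form the *chain* $(s,i)$. On $\mathcal E$ define

$$\omega_{s,i}=\min_l(a_sv_{s,i,l}+lb_s),\qquad\xi_{s,i}=\varepsilon u_i+\rho_s-\omega_{s,i},$$

$$G=\max\Big\{\max_i\varepsilon u_i,\ \max_{0\le s\le S}\ \max_{A\subseteq\{1,\dots,m\},\,|A|\ge q_s}\frac1{|A|}\Big(\sum_{i\in A}\xi_{s,i}-B_s\Big)\Big\},$$

$$W=-\min_k(\beta w_k+2k\beta^2),\qquad\mathcal D=\{a_sv_{s,i,l}\ge-b_s\text{ for all }s,i,l\}.$$

Both $G$ and $W$ are maxima of finitely many affine pieces. A piece of $G$ at level $s$ is specified by a set $A$ and one index $l$ for each $i\in A$.

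Let $h=W+G$ on $\mathcal D$ and $h=+\infty$ elsewhere. Obtain $G^j$ and $h^j$ by deleting the single piece $\varepsilon u_j$ from $G$.

**Lemma 4.3** There is an absolute constant $c>0$ such that, if $T\le c\,m^{3/8}\varepsilon^{-1/2}/\log m$, then every $h^j$ satisfies the hypothesis of Lemma 4.1 with $\|z\|\le8$.

**Proof.** Give $z$ the coordinates

$$u_i=\mathbf 1_{i=j},\qquad w_k=\frac{7\Delta}\beta,\qquad v_{0,i,l}=\frac\varepsilon{a_0}\mathbf 1_{i=j},\qquad v_{s,i,l}=\frac\varepsilon{q_sa_s}\quad(s\ge1).$$

Then $z\in\mathcal D$, $W(z)\le-7\Delta$ and $\xi_{0,i}(z)\le\rho_0$. A piece at level $s\ge1$ is at most $\varepsilon/|A|+\rho_s-\varepsilon/q_s\le\rho_s$. Hence $G^j(z)\le\Delta$ and $h^j(z)\le-6\Delta$. Moreover, $h^j$ is nondecreasing in each $u_i$.

The $u$ and $w$ coordinates contribute $50$ to $\|z\|^2$. Since $T\ge\sqrt m$, we have $t_s\le80(S+1)N_sT/m$, and therefore

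$$\frac{t_s}{a_s^2}=\frac{2t_s^2}{N_s\rho_s}=O\Big(\frac{(S+1)^2N_sT^2}{m^2\rho_s}\Big).$$

Now $N_0=8\sqrt m$, and (4-4) gives $mN_s/q_s^2=4\sqrt m$ for $s\ge1$. The $v$ coordinates thus contribute

$$\frac{\varepsilon^2t_0}{a_0^2}+\sum_{s=1}^S\frac{m\varepsilon^2t_s}{q_s^2a_s^2}=O\Big(\frac{(S+1)^28^S\varepsilon^2T^4}{m^{3/2}}\Big)=O\Big(\frac{(\log m)^4\varepsilon^2T^4}{m^{3/2}}\Big).$$

This is at most $1$ if $c$ is small enough. ∎

We next bound what one query can reveal. For $y\in\mathcal D$ and $\tau=G(y)$, we have

$$\sum_i(\xi_{s,i}(y)-\tau)_+\le B_s. \tag{4-5}$$

Indeed, if at least $q_s$ terms are positive, this follows from the definition of $G$. Otherwise, note that $\omega_{s,i}\ge0$ and $\varepsilon u_i\le\tau$, so every term is at most $\rho_s$. For $s=0$ the second case has no positive terms.

**Revealing rule.** Initially only the coordinates $u_i$ are revealed, and every objective is *live*. At step $k$, let $\bar x\in\mathcal E$ vanish on all hidden coordinates. Put $y=\operatorname{prox}_h(\bar x)$ and $\tau=G(y)$. Reveal $w_k$. Then, for $s=S,S-1,\dots,0$:

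1) Call a live objective $i$ *touched* if $\xi_{s,i}(y)>\tau-\rho_s$.

2) For each touched $i$, reveal all $v_{s,i,l}$ with $lb_s<\omega_{s,i}(y)+b_s$.

3) If this reveals $v_{s,i,t_s}$, declare $i$ *dead* and reveal all of its chains.

**Lemma 4.4** There is $\sigma>0$, depending only on $m,T,\varepsilon$, such that the following hold for every sequence of $T$ steps.

1) After each step, every piece of $G$ or $W$ and every constraint of $\mathcal D$ that involves a hidden coordinate has slack at least $\sigma$ at $y$. So does the piece $\varepsilon u_i$ for every live $i$. Also $W(y)\ge-3\Delta$.

2) At most $m/10$ objectives die.

**Proof.** The optimality condition for $y$ writes $\bar x-y$ as the sum of three vectors: a convex combination of the gradients of active pieces of $G$, a similar combination for $W$, and a normal vector to $\mathcal D$. Their $v$ and $w$ components are nonpositive.

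So $y$ is nonnegative on the coordinates hidden at the start of the step, and the corresponding constraints have slack at least $b_s$. On these coordinates,

$$v_{s,i,l}(y)=a_s\mu_{s,i,l},\qquad \mu_{s,i,l}\ge0,\qquad\sum\mu_{s,i,l}\le1,\qquad 0\le w_l(y)\le\beta. \tag{4-6}$$

Here $\mu_{s,i,l}=0$ unless an active piece involves $v_{s,i,l}$.

*Proof of 1).* By (4-6), $W(y)\ge-(2k+1)\beta^2\ge-3\Delta$. The pieces of $W$ with index greater than $k$ are at most $-(2k+2)\beta^2$, so they have slack at least $\beta^2$.

Suppose that $v_{s,i,l}$ is still hidden after level $s$ has been processed. Then $i$ was not touched at that level, or $lb_s\ge\omega_{s,i}+b_s$. In either case, at $y$,

$$\varepsilon u_i+\rho_s-a_sv_{s,i,l}-lb_s-\tau\le(\xi_{s,i}-\tau)_+-b_s .$$

By (4-5), every piece involving this coordinate is at most $\tau-b_s/m$. In particular, $v_{s,i,l}(y)=0$. Taking $l=t_s$, we obtain

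$$\omega_{s,i}(y)\le t_sb_s=\rho_s/2\quad\text{if }i\text{ is live after level }s. \tag{4-7}$$

For a live $i$, the case $s=0$ gives $\varepsilon u_i\le\xi_{0,i}-\rho_0/2\le\tau-\rho_0/2$. This proves 1).

*Proof of 2).* We first show that at most $N_s$ objectives are touched at level $s$ in one step. For $s=S$, this holds because $m<N_S$.

For $s<S$, a touched objective has $\varepsilon u_i>\tau-2\rho_s$, and it was live after level $s+1$. By (4-7),

$$\xi_{s+1,i}-\tau>\rho_{s+1}/2-2\rho_s=\rho_{s+1}/4 .$$

By (4-5), at most $4q_{s+1}=N_s$ objectives have this property.

Now suppose that part 2) of the rule reveals $r\ge1$ new coordinates $l_0+1,\dots,l_0+r$ of the chain $(s,i)$. Then $\omega_{s,i}>(l_0+r-1)b_s$. By (4-6),

$$a_s^2\mu_{s,i,l_0+l}\ge\omega_{s,i}-(l_0+l)b_s>(r-1-l)b_s\qquad(1\le l<r).$$

Let $\mu_{s,i}$ be the total weight in (4-6) on this chain. Summing and using $a_s^2=N_sb_s$ gives

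$$r\le2+\sqrt{2N_s\mu_{s,i}} .$$

By the Cauchy–Schwarz inequality, part 2) of the rule reveals at most $(2+\sqrt2)N_s\le4N_s$ coordinates at level $s$ in one step.

An objective that dies at level $s$ accounts for $t_s$ such coordinates. The total number of deaths is therefore at most

$$\sum_{s=0}^S\frac{4N_sT}{t_s}\le\frac m{10}.\qquad∎$$

**Theorem 4.5** There are absolute constants $c_1,Q_0>0$ such that, for $m\ge2$ and $Q\ge Q_0$,

$$\mathcal N_{\rm ran}(m,Q)\ge\frac{c_1}{\log m}\min\{m^{3/8}Q^{1/2},Q\}.$$

**Proof.** Adding zero objectives cannot make a problem easier, so it suffices to treat $m\le\varepsilon^{-4/3}$. Take

$$T=\lfloor c\,m^{3/8}\varepsilon^{-1/2}/\log m\rfloor$$

with $c$ small enough for Lemma 4.3. If $c$ is small and $Q_0$ is large, then $\sqrt m\le T\le1/\varepsilon$.

*Perturbations.* The map $\operatorname{prox}_h$ and all the pieces are Lipschitz. Hence there is $\eta>0$, depending only on $m,T,\varepsilon$, with the following property. If $\|x'-\bar x\|\le\eta$, then everything listed in Lemma 4.4 1) remains strictly slack at $y'=\operatorname{prox}_h(x')$, and $W(y')>-4\Delta$.

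Deleting any of these slack pieces and constraints leaves $h$ unchanged near $y'$. By convexity, it changes neither the proximal point of $x'$ nor the value there. Also, (4-1) holds at $y'$, because $G\ge\varepsilon u_i$ for all $i$.

*A random problem.* Split $\mathbb R^n$ into blocks of dimension $d\ge640T/\eta^2$, one for each coordinate of $\mathcal E$. Let the isometry $V:\mathcal E\to\mathbb R^n$ send each coordinate vector to an independent, uniformly chosen standard basis vector of its block. Choose $j$ uniformly and independently.

Let $F^j$ be obtained from $h^j$ by Lemma 4.1, and put

$$F(x)=F^j(V^{\mathsf T}x).$$

Its components are convex with $1$-Lipschitz gradients. By Lemma 4.3, $Vz\in C$ is an ideal point.

*A simulated run.* Fix the random choices of the method. Given its query $x_k$, let $\bar x_k$ agree with $V^{\mathsf T}x_k$ on the revealed coordinates and vanish elsewhere. Apply the revealing rule to $\bar x_k$. Delete from $h$ all pieces and constraints that involve coordinates still hidden. Answer by (4-2) for this reduced function at $V^{\mathsf T}x_k$, mapping the gradients to $\mathbb R^n$ by $V$.

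The revealing decisions use only previously revealed columns of $V$, and the answers use only revealed columns. Conditionally on the history, the hidden columns therefore remain independent and uniform. Consequently,

$$\mathbb E\|V^{\mathsf T}x_k-\bar x_k\|^2\le64/d .$$

With probability at least $9/10$, all $T$ of these distances are at most $\eta$. The simulated run does not depend on $j$. By Lemma 4.4 2), $j$ is live at the end with probability at least $9/10$.

On the intersection of these events, the reduced function, $h$ and $h^j$ have the same proximal point and the same value there at every query. By Lemma 4.1 and induction on $k$, the simulated run is the actual run on $F$, and all $T$ queries have $E>\varepsilon$.

Averaging over the random choices of the method, it fails with probability at least $4/5$. Hence it does so on some fixed problem. ∎

Theorems 4.2 and 4.5 complete the proofs of (1-1) and (1-2).

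## 5. Conclusion

For smooth convex vector problems with an ideal point and unknown minimal values, the randomized first-order complexity in unrestricted dimension is $\min\{m^{3/8}Q^{1/2},Q\}$, up to powers of $\log m$. When $m\le Q$, accelerated minimization of the average is optimal among deterministic methods. In that range, random grouping improves on it by a factor $m^{1/8}$ up to logarithms, and no method does essentially better.

The results count oracle calls at feasible points and do not count the work on the convex subproblems. The constants have not been optimized, so the improvement is asymptotic in $m$. The exact logarithmic factor in (1-1) remains open.

## References

[1] Fliege, J. and Svaiter, B.F. (2000) Steepest Descent Methods for Multicriteria Optimization. *Mathematical Methods of Operations Research*, 51, 479–494.

[2] Graña Drummond, L.M. and Iusem, A.N. (2004) A Projected Gradient Method for Vector Optimization Problems. *Computational Optimization and Applications*, 28, 5–29.

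[3] A Nonmonotone Projected Gradient Algorithm for Solving Vector Optimization Problems (2023). *Advances in Applied Mathematics*, 12(5). In Chinese. https://doi.org/10.12677/aam.2023.125237

[4] Tanabe, H., Fukuda, E.H. and Yamashita, N. (2023) An Accelerated Proximal Gradient Method for Multiobjective Optimization. *Computational Optimization and Applications*, 86, 421–455.

[5] Sampaio, P.R. (2025) Complexity Bounds for Smooth Multiobjective Optimization. arXiv:2509.13550.

[6] Efroni, Y., Kretzu, B., Jiang, D., Bhandari, J., Zhu, Z. and Ullrich, K. (2025) Aligned Multi Objective Optimization. arXiv:2502.14096.

[7] Kretzu, B., Ullrich, K. and Efroni, Y. (2025) Simple Optimizers for Convex Aligned Multi-Objective Optimization. arXiv:2509.05811.

[8] Woodworth, B. and Srebro, N. (2016) Tight Complexity Bounds for Optimizing Composite Objectives. *Advances in Neural Information Processing Systems*, 29. arXiv:1605.08003.

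[9] Diakonikolas, J. and Guzmán, C. (2020) Lower Bounds for Parallel and Randomized Convex Optimization. *Journal of Machine Learning Research*, 21.

[10] Auslender, A. and Teboulle, M. (2006) Interior Gradient and Proximal Methods for Convex and Conic Optimization. *SIAM Journal on Optimization*, 16, 697–725.

[11] Nesterov, Y. (2018) *Lectures on Convex Optimization*. 2nd Edition, Springer.

[12] Dinh, C.T., Tran, N.H. and Nguyen, T.D. (2020) Personalized Federated Learning with Moreau Envelopes. *Advances in Neural Information Processing Systems*, 33.

[13] Shalev-Shwartz, S. (2016) SDCA without Duality, Regularization, and Individual Convexity. *Proceedings of the 33rd International Conference on Machine Learning*.

[14] Bousquet, O. and Elisseeff, A. (2002) Stability and Generalization. *Journal of Machine Learning Research*, 2, 499–526.

[15] Guzmán, C. and Nemirovski, A. (2015) On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization. *Journal of Complexity*, 31, 1–14.

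[16] Bauschke, H.H. and Combettes, P.L. (2017) *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. 2nd Edition, Springer.
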